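\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\cL}{\mathcal L}
\newcommand{\tL}{\tilde{\mathcal L}}

\title{\bf Accelerated Distributed Optimization via\\
Frictionless Motion in a Decreasing Potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chakrabarti and Baranwal proved that a second-order primal--dual flow for
distributed convex optimization drives the aggregate objective gap and the
squared consensus error to zero at rate $\mathcal O(t^{-2})$. We give a
simpler proof of their theorem, with the same constants. In the time variable
$\tau=t^2/4$, the dual equation integrates at once, and what remains is
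Newton's equation without friction. Convexity says that its potential does not
increase with time. Kinetic plus potential energy therefore cannot increase,
and both rates follow. There is no Lyapunov function to design, no variational
formalism, and no cancellation between primal and dual terms. The same
reduction shows that the objective bound is asymptotically sharp.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In sensor networks, power grids, and decentralized learning, a group of agents
must often agree on a decision whose cost is spread among them. The standard
model is
\begin{equation}
\min_{x_1,\ldots,x_m\in\mathbb R^d}\ \sum_{i=1}^m f_i(x_i)
\qquad\text{s.t.}\quad x_1=\cdots=x_m,
\label{eq:problem}
\end{equation}
in which the convex function $f_i$ is private to agent $i$ and messages travel
along the edges of a graph.

Su, Boyd, and Cand\`es~\cite{su} modeled Nesterov's method by a differential
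equation with damping $3/t$ and proved its $\mathcal O(t^{-2})$ rate with a
Lyapunov function. Zeng, Lei, and Chen~\cite{zeng} extended the equation and
the Lyapunov function to linearly constrained problems,
including~\eqref{eq:problem}. Bo\c t and Nguyen~\cite[Thm.~3.4]{bot} obtained
$\mathcal O(t^{-2})$ rates for the objective gap and the constraint residual by
varying the reference multiplier, and the recent study~\cite{he2026} relies on
their argument. For a flow of this family, the main theorem of Chakrabarti and
Baranwal~\cite[Thm.~1]{cb} gives explicit $\mathcal O(t^{-2})$ bounds. Their
proof passes through a Lagrangian, its Euler--Lagrange equations, a rescaled
Hamiltonian, and a conservation law with two integral terms.

The shortest earlier arguments that we know are those of He, Hu, and
Fang~\cite[Thm.~2 and Rem.~4]{he2022} and Luo~\cite[Lem.~2.1]{luo}, written for
closely related flows. They posit a primal--dual Lyapunov function,
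differentiate its three parts, and verify that the velocity terms and the
primal--dual coupling terms cancel. They then return to the dual equation and
integrate it to bound the constraint residual. We integrate the dual equation
\emph{first}, in variables that also remove the damping. The design and
verification of a Lyapunov function are then replaced by the elementary energy
law for $w''=-\nabla P$.

Two ingredients come from earlier work. The dilation $t^2(X-X_\star)$ is due to
Suh, Roh, and Ryu~\cite{suh}, as is the use of convexity to sign the time
derivative of the dilated potential. Without constraints, our argument is
theirs on a different clock. The first integral of the dual equation appears
in~\cite{cb,he2022,luo}, and Luo~\cite[Sec.~3]{luo} notes that its discrete
version lets one drop the multiplier from his algorithms, although his analysis
retains it. What we add is the change of clock and the use of that first
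integral to turn the entire coupling into a potential.

This note makes two contributions.

\smallskip
\noindent\textbf{1. A short proof of the accelerated rates.}
We reduce the flow to one undamped equation and read off~\cite[Thm.~1]{cb},
for all initial data and with its exact constants. The proof uses only the
chain rule, the gradient inequality for convex functions, and linear algebra.

\smallskip
\noindent\textbf{2. A matching lower bound.}
For two agents with linear costs, the reduced equation is a scalar oscillator.
It shows that neither the order nor the constant of the objective bound can be
improved in general. The proof of the rates does not depend on this example.

\section{Preliminaries}
\label{sec:prelim}

\noindent\textbf{Notation:}
We follow~\cite{cb}. Norms and inner products are Euclidean. The graph has
weights $a_{ij}=a_{ji}\geq0$ and Laplacian $\cL$, so that
$\tL\coloneqq\cL\otimes I_d$ is symmetric and positive semidefinite. For a
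stacked vector $X=[x_1^\top,\ldots,x_m^\top]^\top$, write
$F(X)\coloneqq\sum_i f_i(x_i)$.

\begin{definition}
For differentiable $g$, the Bregman divergence is
$D_g(x,y)\coloneqq g(x)-g(y)-\langle\nabla g(y),x-y\rangle$. Convexity of $g$
is equivalent to $D_g\geq0$.
\end{definition}

\begin{assumption}
\label{as:convex}
Each $f_i$ is convex and $C^1$, and $\sum_i f_i$ attains its minimum value
$f_\star$ at some $x_\star\in\mathbb R^d$.
\end{assumption}

\begin{assumption}
\label{as:graph}
The weights do not depend on time, and the graph is connected.
\end{assumption}

In~\cite{cb}, $\nabla F$ is also assumed to be Lipschitz. We do not need this.

\section{Primal--Dual Accelerated Flow and Decreasing Potential}
\label{sec:main}

Let Assumptions~\ref{as:convex}--\ref{as:graph} hold, and put
$X_\star\coloneqq\mathbf 1_m\otimes x_\star$. Because
$\sum_i\nabla f_i(x_\star)=0$, the vector $\nabla F(X_\star)$ is orthogonal to
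$\ker\tL=\mathbf 1_m\otimes\mathbb R^d$ and so lies in the range of $\tL$. Fix
any $\Lambda_\star$ such that
\begin{equation}
\nabla F(X_\star)+\tL\Lambda_\star=0,
\qquad\text{and note that}\qquad \tL X_\star=0.
\label{eq:kkt}
\end{equation}

\subsection{The flow and its constants}

The flow of~\cite{cb} is, for $t\geq t_0>0$,
\begin{subequations}
\label{eq:flow}
\begin{align}
\ddot X+\frac3t\dot X+\nabla F(X)+\tL X
+\tL\Bigl(\Lambda+\frac t2\dot\Lambda\Bigr)&=0,\\
\ddot\Lambda+\frac3t\dot\Lambda-\tL\Bigl(X+\frac t2\dot X\Bigr)&=0.
\end{align}
\end{subequations}
Define
\[
G(X)\coloneqq D_F(X,X_\star)+\tfrac12X^\top\tL X .
\]
This function is convex. By~\eqref{eq:kkt}, it satisfies $G(X_\star)=0$ and
$\nabla G(X)=\nabla F(X)+\tL X+\tL\Lambda_\star$. With
$W\coloneqq t^2(X-X_\star)$ and $S\coloneqq t^2(\Lambda-\Lambda_\star)$, the
two constants of~\cite{cb} are
\begin{equation}
E_0\coloneqq
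\left[\frac{\|\dot W\|^2+\|\dot S\|^2}{2t^2}+t^2G(X)\right]_{t=t_0},
\qquad
C_S\coloneqq\left[\frac{\dot S}{t}-\frac12\tL W\right]_{t=t_0}.
\label{eq:constants}
\end{equation}

\subsection{Newtonian representation}

Let $\tau\coloneqq t^2/4$, let a prime denote
$\frac{d}{d\tau}=\frac2t\frac{d}{dt}$, and set
\[
w\coloneqq W/4=\tau(X-X_\star),
\qquad
s\coloneqq S/4=\tau(\Lambda-\Lambda_\star).
\]
Since $w'=\dot W/(2t)$ and $s'=\dot S/(2t)$, the
definitions~\eqref{eq:constants} say that, at $\tau_0\coloneqq t_0^2/4$,
\begin{equation}
\tfrac12\|w'\|^2+\tfrac12\|s'\|^2+\tau G(X)=\tfrac14E_0,
\qquad
s'-\tL w=\tfrac12C_S.
\label{eq:initial}
\end{equation}

\begin{lemma}
\label{lem:newton}
Every solution of~\eqref{eq:flow} satisfies $w''=-\nabla_wP(w,\tau)$, where
\[
P(w,\tau)\coloneqq
\tau\,G\Bigl(X_\star+\frac w\tau\Bigr)
+\frac12\Bigl\|\tL w+\frac12C_S\Bigr\|^2 .
\]
\end{lemma}

\begin{proof}
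The chain rule gives $w'=X-X_\star+\frac t2\dot X$ and
$w''=\ddot X+\frac3t\dot X$, and likewise for $s$ and $\Lambda$.
So~\eqref{eq:flow} is equivalent to
\begin{equation}
w''=-\nabla G(X)-\tL s',
\qquad
s''=\tL w'.
\label{eq:reduced}
\end{equation}
By~\eqref{eq:initial}, the second equation integrates to
$s'=\tL w+\frac12C_S$. The first then reads
$w''=-\nabla G(X)-\tL(\tL w+\frac12C_S)=-\nabla_wP$.
\end{proof}

\subsection{Mechanical energy and convergence rates}

Time enters $P$ only through its first term, which is a difference quotient of
the convex function $G$ with step $1/\tau$. The potential therefore sinks as
$\tau$ grows, and this gives the theorem.

\begin{theorem}[{\cite[Thm.~1]{cb}}]
\label{thm:main}
Under Assumptions~\ref{as:convex}--\ref{as:graph}, each solution $(X,\Lambda)$
of~\eqref{eq:flow} obeys, at all times $t\geq t_0$,
\begin{align}
\Bigl|\sum_{i=1}^m f_i(x_i(t))-f_\star\Bigr|
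&\leq
\frac{E_0+2\|\Lambda_\star\|\bigl(\sqrt{2E_0}+\|C_S\|\bigr)}{t^2},
\label{eq:objective}\\
X(t)^\top\tL X(t)&\leq\frac{2E_0}{t^2}.
\label{eq:consensus}
\end{align}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:newton} and the convexity of $G$,
\begin{equation}
\bigl(\tfrac12\|w'\|^2+P\bigr)'
=\partial_\tau P
=G(X)+\langle\nabla G(X),X_\star-X\rangle
\leq G(X_\star)=0 .
\label{eq:energy}
\end{equation}
By~\eqref{eq:initial}, $\frac12\|w'\|^2+P$ starts at $E_0/4$. Hence
$4P\leq E_0$ at all times. Since $\tL w=\frac{t^2}{4}\tL X$, this says
\[
t^2D_F(X,X_\star)+\frac{t^2}{2}X^\top\tL X
+\frac12\Bigl\|\frac{t^2}{2}\tL X+C_S\Bigr\|^2\leq E_0 .
\]
The three terms are nonnegative, so each is at most $E_0$. The second
gives~\eqref{eq:consensus}. The first and third give
\[
t^2D_F(X,X_\star)\leq E_0,
\qquad
t^2\|\tL X\|\leq2\bigl(\sqrt{2E_0}+\|C_S\|\bigr).
\]
By~\eqref{eq:kkt},
$F(X)-f_\star=D_F(X,X_\star)-\langle\Lambda_\star,\tL X\rangle$, and the
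Cauchy--Schwarz inequality yields~\eqref{eq:objective}.
\end{proof}

The last line is the usual closing step of~\cite{cb,he2022,luo}. The energy
$\frac12\|w'\|^2+P$ also turns out to be a known quantity: it is one quarter of
the scaled Hamiltonian of~\cite{cb}, which has the form of the Lyapunov
functions in~\cite{zeng,bot}. Here it is dictated by the equation of motion,
and its monotonicity is the single line~\eqref{eq:energy}. No information is
lost. Indeed, $-\partial_\tau P=D_F(X_\star,X)+\frac12X^\top\tL X$, so
integrating the equality in~\eqref{eq:energy} returns the exact conservation
law of~\cite[Lem.~2]{cb}.

\section{A Matching Lower Bound}
\label{sec:lower}

For damping $\alpha/t$ with $\alpha>3$ and suitable extrapolation, He, Huang,
Xiao, and Fang~\cite[Thm.~3.1]{he2026} improve the objective rate of the
analogous flow to $o(t^{-2})$. The absence of friction in
Lemma~\ref{lem:newton} suggests that~\eqref{eq:flow} admits no such
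improvement. The next result confirms this.

\begin{proposition}
\label{prop:sharp}
For each $\varepsilon\in(0,1)$, there are a two-agent instance with linear
costs satisfying Assumptions~\ref{as:convex}--\ref{as:graph}, a time $t_0>0$,
and a solution of~\eqref{eq:flow} such that
\[
\limsup_{t\to\infty}\,t^2|F(X(t))-f_\star|
\geq(1-\varepsilon)
\Bigl[E_0+2\|\Lambda_\star\|\bigl(\sqrt{2E_0}+\|C_S\|\bigr)\Bigr]>0 .
\]
\end{proposition}

\begin{proof}
Take $m=2$, $d=1$, and $a_{12}=\frac12$, so that $\tL=uu^\top$ with
$u=(1,-1)^\top/\sqrt2$. For $\kappa>0$, let $F(X)=-\kappa\langle u,X\rangle$.
Then $f_1+f_2=0$, and we may take $X_\star=0$ and $\Lambda_\star=\kappa u$. Here
$f_\star=0$ and $G(X)=\frac12\langle u,X\rangle^2$. Let $y$ solve
\[
y''+\Bigl(1+\frac1\tau\Bigr)y=0,
\qquad y(\tau_0)=0,\quad y'(\tau_0)=1 .
\]
Then $w=yu$ and $s=\bigl(\int_{\tau_0}^\tau y\bigr)u$
satisfy~\eqref{eq:reduced}, so they define a solution of~\eqref{eq:flow}.
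By~\eqref{eq:initial}, $E_0=2$ and $C_S=0$. The bracket in the statement thus
equals $2+4\kappa$, while $t^2|F(X)-f_\star|=4\kappa|y|$.

We bound the amplitude of $y$ by Sonin's classical
device~\cite[\S7.31]{szego}. The function
$Q\coloneqq y^2+\frac{\tau}{\tau+1}(y')^2$ has
$Q'=(y')^2/(\tau+1)^2\geq0$. Since $1+1/\tau>1$, Sturm comparison with
$\sin\tau$ shows that $y$ has arbitrarily large zeros, and by Rolle's theorem
so does $y'$. At each zero of $y'$, we have
$y^2=Q\geq Q(\tau_0)=\tau_0/(\tau_0+1)$. The upper limit is therefore at least
$4\kappa\sqrt{\tau_0/(\tau_0+1)}$, which exceeds $(1-\varepsilon)(2+4\kappa)$
when $\kappa$ and $\tau_0$ are large.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

On the clock $\tau=t^2/4$, the primal--dual flow~\eqref{eq:flow} describes one
particle moving without friction in a potential that does not increase with
time. The rates of~\cite[Thm.~1]{cb} follow, with their constants, because the
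potential energy of this particle never exceeds its initial total energy. A
two-agent example shows that the objective bound is asymptotically sharp. Our
reduction uses the particular coefficients $3/t$ and $t/2$
in~\eqref{eq:flow}. It does not address the wider parameter ranges
of~\cite{zeng,bot,he2022} or the separate discrete-time results of~\cite{cb}.

\begin{thebibliography}{9}

\bibitem{su}
W.~Su, S.~Boyd, and E.~J. Cand\`es.
\newblock A differential equation for modeling Nesterov's accelerated gradient
method: Theory and insights.
\newblock {\em Journal of Machine Learning Research}, 17(153):1--43, 2016.

\bibitem{zeng}
X.~Zeng, J.~Lei, and J.~Chen.
\newblock Dynamical primal-dual Nesterov accelerated method and its
application to network optimization.
\newblock {\em IEEE Transactions on Automatic Control}, 68(3):1760--1767,
2023. arXiv:1912.03690.

\bibitem{bot}
R.~I. Bo\c t and D.-K. Nguyen.
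\newblock Improved convergence rates and trajectory convergence for
primal-dual dynamical systems with vanishing damping.
\newblock {\em Journal of Differential Equations}, 303:369--406, 2021.
Numbering as in arXiv:2106.12294.

\bibitem{he2026}
X.~He, N.-J. Huang, Y.-B. Xiao, and Y.-P. Fang.
\newblock Trajectory convergence and $o(t^{-2})$ rates for Nesterov
accelerated primal-dual dynamics without Lipschitz gradient assumption.
\newblock arXiv:2605.18236, 2026.

\bibitem{cb}
K.~Chakrabarti and M.~Baranwal.
\newblock Distributed optimization via energy conservation laws in dilated
coordinates.
\newblock arXiv:2409.19279, first posted 2024.

\bibitem{he2022}
X.~He, R.~Hu, and Y.-P. Fang.
\newblock Fast primal-dual algorithm via dynamical system for a linearly
constrained convex optimization problem.
\newblock {\em Automatica}, 146:110547, 2022. Numbering as in
arXiv:2103.10118.

\bibitem{luo}
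H.~Luo.
\newblock Accelerated primal-dual methods for linearly constrained convex
optimization problems.
\newblock arXiv:2109.12604, 2021.

\bibitem{suh}
J.~J. Suh, G.~Roh, and E.~K. Ryu.
\newblock Continuous-time analysis of accelerated gradient methods via
conservation laws in dilated coordinate systems.
\newblock In {\em International Conference on Machine Learning}, pages
20640--20667. PMLR, 2022.

\bibitem{szego}
G.~Szeg\H{o}.
\newblock {\em Orthogonal Polynomials}.
\newblock American Mathematical Society, 4th edition, 1975.

\end{thebibliography}

\end{document}
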